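# The Limits of Sorted First Fit Heuristics for the Stochastic Bin Packing Problem with Normal Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic bin packing problem (SBPP) with independent, normally distributed item sizes and a fixed overflow probability below $1/2$. Martinovic and Selch proved a factor of 2 for two heuristics that sort the items by variance-to-mean ratio, and they expected that such factors can be improved. We determine how far sorting can go. Suppose that $k$ copies of each item fit into one bin, which is no restriction for $k=1$. Then the best asymptotic ratio of First Fit over all instance-independent sorting rules is exactly $3/2$ for $k\le2$ and exactly $k/(k-1)$ for $k\ge3$. One explicit rule attains all these values. The lower bound $3/2$ for $k\le2$ even holds for every deterministic adaptive priority algorithm. For $k\ge3$, the variance-to-mean order is already an optimal sorting rule, whereas its ratio is exactly $17/10$ for $k\le2$. For the second heuristic, which is based on a fractional packing, the factor 2 is tight on general instances.

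*Keywords:* Cutting and Packing, Stochastic Bin Packing Problem, First Fit, Priority Algorithms, Worst-Case Analysis, Normal Distribution

## 1. Introduction

In the classical *bin packing problem (BPP)*, sorting is a cheap and effective tool. First Fit has asymptotic worst-case ratio $17/10$, and processing the items by decreasing size lowers this value to $11/9$, see [6].

The *stochastic bin packing problem (SBPP)* replaces the sizes by independent random variables and lets each bin overflow with probability at most $\varepsilon$. With normally distributed sizes, it is a standard model of server consolidation [2, 4, 10, 12]. An item now has two parameters, so there is no obvious decreasing order. Sorting by mean value [9] and by variance-to-mean ratio [2, 10] have both been proposed.

Martinovic and Selch [10] analyze two heuristics based on the latter order. One is First Fit itself (their Alg. 4, here called VFF). The other repairs an optimal fractional packing (their Alg. 3, here called FNF). Both use at most $2\cdot OPT-1$ bins. To our knowledge, no factor below 2 has been published without relaxing the capacity or the error bound. The conclusions of [10] name the improvement of the constant factors as a challenge.

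We settle this question for both heuristics and for the whole class of sorted First Fit heuristics. Let $\mathcal E_k$ be the set of instances in which $k$ copies of each item fit into one bin, and put

$$\rho_1=\rho_2=\frac32,\qquad \rho_k=\frac{k}{k-1}\quad(k\ge3).$$

For normal item sizes and any fixed $\varepsilon\in(0,1/2)$, the contributions are as follows:

- No instance-independent sorting rule gives First Fit, or any other Any Fit method, an asymptotic ratio below $\rho_k$ on $\mathcal E_k$. The rule need not be continuous or computable. (→ Subsect. 3.1)
- Deterministic algorithms that re-sort after every item and choose bins freely gain nothing for $k\le2$. For $k\ge3$, they gain at most a factor $1+(k-1)^{-2}$. (→ Subsect. 3.1)
- First Fit with a new sorting rule, called CFF, uses at most $\rho_k\cdot OPT+15$ bins on $\mathcal E_k$, for all $k$ simultaneously. (→ Subsect. 3.2)
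- VFF has asymptotic ratio $17/10$ for $k\le2$ and $\rho_k$ for $k\ge3$. On $\mathcal E_1$, FNF attains $2\cdot OPT-1$ for every value of $OPT$. (→ Sect. 4)

| | $k=1,2$ | $k\ge3$ |
|---|---|---|
| VFF [10] | $17/10$ | $k/(k-1)$ |
| Best sorted Any Fit heuristic (attained by CFF) | $3/2$ | $k/(k-1)$ |
| Best deterministic priority algorithm | $3/2$ | between $\frac{k(k-1)}{(k-1)^2+1}$ and $\frac{k}{k-1}$ |

Table 1: Asymptotic worst-case ratios on $\mathcal E_k$

The lower bounds need no complexity assumption. They concern the stated classes of algorithms and do not apply to arbitrary polynomial-time methods. Earlier work is discussed in more detail at the start of the parts where it is used.

## 2. Preliminaries and Notation

Fix $\varepsilon\in(0,1/2)$, and let $q_{1-\varepsilon}>0$ be the $(1-\varepsilon)$-quantile of $\mathcal N(0,1)$. Item $i$ has distribution $\mathcal N(\mu_i,\sigma_i^2)$ with $\mu_i>0$. We write $v_i:=q_{1-\varepsilon}^2\sigma_i^2$ and call $(\mu_i,v_i)$ the *type* of the item. A set $A$ of items is *feasible*, i.e., it fits into one bin, if and only if

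$$\sum_{i\in A}\mu_i+\sqrt{\sum_{i\in A}v_i}\le1. \tag{1}$$

Single items are assumed to be feasible, and subsets of feasible sets are feasible. Two items are *compatible* if they fit together. The *asymptotic ratio* of an algorithm on $\mathcal E_k$ is

$$R_k(ALG):=\limsup_{N\to\infty}\ \sup\left\{\frac{ALG(E)}{N}: E\in\mathcal E_k,\ OPT(E)=N\right\}.$$

**Definition 1.** *A sorting rule is a linear order $\prec$ on the set of all types. It may depend on $\varepsilon$ and $k$, but not on the instance. A sorted Any Fit heuristic processes the items in this order and opens a new bin only if the current item fits into no existing one.*

A sorting key with ties broken by input position is covered as well, since the input can be listed in a linear order refining the key. The following wider model is due to Borodin, Nielsen, and Rackoff [1].

**Definition 2.** *In each step, a (deterministic, adaptive) priority algorithm chooses a linear order on the types, depending on the items seen so far. It receives the first unpacked item in this order and assigns it irrevocably to an existing or a new bin. It has no other information on the unpacked items, not even their number.*

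Every type can be written uniquely as

$$\mu_i=s_i(1-\theta_i),\qquad v_i=s_i\theta_i^2,\qquad s_i>0,\quad\theta_i\in[0,1).$$

We call $s_i=\frac14\left(\sqrt{v_i}+\sqrt{v_i+4\mu_i}\right)^2$ the *volume* and $\theta_i$ the *direction* of the item, and we put $s(A):=\sum_{i\in A}s_i$. Since $v_i/\mu_i=\theta_i^2/(1-\theta_i)$, VFF is First Fit in order of non-increasing direction.

Mixing different variance-to-mean ratios is known to waste capacity [2, 10, 11]. We need a quantitative form of this fact.

**Lemma 1.** *Let $A$ be a nonempty set of items whose largest and smallest directions differ by $h$.*

*(i) If $A$ is feasible, then $s(A)\le1$.*

*(ii) If $A$ is infeasible, then $s(A)>1-h/4>3/4$.*

*(iii) If $A$ is feasible and $i,j\in A$, then $\frac{s_is_j}{s_i+s_j}(\theta_i-\theta_j)^2\le1-s(A)$.*

*(iv) If the items of $A$ are pairwise incompatible, then $\sum_{i\in A}d_i<1/2$, where $d_i:=\max\{0,1/2-s_i\}$.*

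*Proof.* Put $u:=1-\sum_A\mu_i$, $V:=\sum_Av_i$, and $R:=1-s(A)$. Condition (1) means $u\ge0$ and $V\le u^2$. Since $\sum_As_i\theta_i=u-R$, all real $\alpha,\beta$ satisfy

$$\sum_{i\in A}s_i(\theta_i-\alpha)(\theta_i-\beta)=V-u^2+(u-\alpha)(u-\beta)+R(\alpha+\beta-\alpha\beta). \tag{2}$$

Let $A$ be feasible. The choice $\alpha=\beta=u$ gives $\sum_As_i(\theta_i-u)^2\le Ru(2-u)$. For $u>0$ this implies $R\ge0$. For $u=0$, all directions vanish and $R=0$. This proves (i). Now $Ru(2-u)\le R$, and minimizing $s_i(\theta_i-u)^2+s_j(\theta_j-u)^2$ over $u$ yields (iii).

For (ii) we may assume $R\ge0$. Then $u\ge0$, and hence $V>u^2$. Let $\alpha$ and $\beta$ be the smallest and the largest direction, so that $\beta>0$ and $\beta\ge h$. The left side of (2) is nonpositive, which gives

$$R\beta\le R(\alpha+\beta-\alpha\beta)<-(u-\alpha)(u-\beta)\le h^2/4\le\beta h/4.$$

Claim (iv) is clear if at most one $d_i$ is positive. Otherwise, sort the items with $d_i>0$ by direction. By (ii), neighbors satisfy $d_i+d_j<|\theta_i-\theta_j|/4$, and summation gives $\sum d_i<1/4$. □

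In particular, the total volume is at most $OPT$. The largest number of copies of item $i$ that fit into one bin is $\lfloor1/s_i\rfloor$, a quantity already used in [3]. Thus $\mathcal E_k$ consists of the instances with all volumes at most $1/k$.

## 3. Lower and Upper Bounds

### 3.1. Lower Bounds

The constructions in this subsection use the following types. For $k\ge2$, $0<x<1/(k+1)$, and $0\le w<kx^2$, let $[x,w]$ denote the type

$$\mu=\frac{1-x}{k},\qquad v=\frac{kx^2-w}{k^2}.$$

**Lemma 2.** *Any $k-1$ items of such types fit into one bin, and $k+1$ never do. A set of $k$ items $[x_i,w_i]$ is feasible if and only if*

$$\sum_{i<j}(x_i-x_j)^2\le\sum_iw_i. \tag{3}$$

*In particular, instances made of these types belong to $\mathcal E_k$.*

*Proof.* For $k-1$ items, the left side of (1) is below $(k-1)/k+1/(k+1)<1$. Each mean exceeds $1/(k+1)$, which excludes $k+1$ items. For $k$ items, (1) is equivalent to $k\sum x_i^2-\sum w_i\le(\sum x_i)^2$, and this is (3). □

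Below, $x_0\in(0,1/(k+1))$ is arbitrary, and $\eta>0$ is so small that all listed types are admissible.

**Theorem 3.** *Let $k\ge3$. For every sorted Any Fit heuristic, there are instances $E\in\mathcal E_k$ with arbitrarily large optimal value and*

$$ALG(E)=\frac{k}{k-1}\cdot OPT(E).$$

*Proof.* **Step 1: The types.** Let $M$ be a multiple of $k-1$. For $\ell=1,\dots,2M^2$, put $c_\ell:=x_0+(k+1)\ell\eta$. Group $\ell$ consists of one *flexible* type $f=[c_\ell,\eta^2]$ and $2k-3$ distinct *rigid* types $[c_\ell+\xi\eta,0]$ with $\xi\in(3/4,1]$.

We evaluate (3) for a set of $k$ items.

- If it meets two groups, the left side is at least $k^2\eta^2$ and the right side at most $k\eta^2$.
- If it lies in one group and has $a$ rigid items, the right side is $(k-a)\eta^2$. For $a=1$, the left side is at most $(k-1)\eta^2$. For $2\le a<k$, it is at least $\frac9{16}a(k-a)\eta^2>(k-a)\eta^2$. For $a=k$, feasibility requires all types to coincide.

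We will use at most $k-1$ copies of each flexible type. Hence, the only feasible $k$-sets are

(I) $k$ copies of one rigid type,

(II) $k-1$ copies of a flexible type and one rigid item of the same group.

**Step 2: Selecting groups.** In each group, at least $k-1$ rigid types lie on the same side of $f$ with respect to $\prec$. We name $k-1$ of them so that

$$f\prec p_1\prec\dots\prec p_{k-2}\prec r\quad\text{(forward)}\qquad\text{or}\qquad r\prec p_1\prec\dots\prec p_{k-2}\prec f\quad\text{(backward)}.$$

At least $M^2$ groups have the same orientation. For each of them, consider the closed interval of $\prec$ between $f$ and $r$. A family of intervals without $M$ pairwise disjoint members can be pierced by $M-1$ points. So one of two cases occurs.

- **Case 1: $M$ of the intervals are pairwise disjoint.** From each of these groups, take $k-1$ copies of $f$, one copy of $r$, and $k$ copies of each $p_j$. In the sorted list, every group occupies $k(k-1)$ consecutive positions.
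- **Case 2: $M$ of the intervals have a common point.** From each of these groups, take $k-1$ copies of $f$ and one copy of $r$. In the sorted list, all flexible items come before all rigid items (forward) or after them (backward).

In both cases, the number $n$ of items is a multiple of $k-1$, and the items can be partitioned into $n/k$ sets of the forms (I) and (II). In the forward orientation, we finally delete the first $k-2$ items of the list. The resulting instance has $OPT=n/k\ge M$.

**Step 3: The packing.** Cut the sorted list into consecutive *blocks* of $k-1$ items, the last one possibly shorter. There are $n/(k-1)$ blocks. We claim that no block is feasible together with a later item.

A set of form (I) occurs only in Case 1, and it would require the first copy of some $p_j$ to start a block. Since $k\equiv1\pmod{k-1}$, in either orientation this copy is preceded by exactly $j\ge1$ items of its block.

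For a set of form (II), the block must contain the first of the $k-1$ copies of $f$. In the forward orientation, the first group has too few copies. In every other group, the block of the first copy starts with an item of a different group. In the backward orientation, the $k-1$ copies form a block, and no rigid item of their group comes later. This proves the claim.

By induction, each block fills exactly one bin. Indeed, its first item fits into no earlier bin and opens a new one. Its other items fit into this bin by Lemma 2, and into no other. Hence $ALG=n/(k-1)$. □

For priority algorithms, we use the adversary technique of [1]. The adversary keeps a finite set of *available* types, which can only shrink. In each step, it presents an item of the available type that the algorithm ranks first. It stops when no type is left. All items presented later have types that are available now, so this process is exactly the run of the algorithm on the final instance.

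The next proof starts from the familiar bad example for greedy matching, a path with three edges. We arrange the types so that the example can be completed whichever item is requested first.

**Theorem 4.** *For every priority algorithm, there are instances $E\in\mathcal E_2$ with arbitrarily large optimal value and $ALG(E)\ge\frac32\cdot OPT(E)$.*

*Proof.* Use Lemma 2 with $k=2$. For $\ell=1,\dots,L$, let group $\ell$ consist of the four types

$$[x_0+(12\ell+\xi)\eta,\ \omega\eta^2],\qquad(\xi,\omega)\in\{(-3,16),(-1,1),(1,1),(3,16)\}.$$

By (3), items of different groups are incompatible, since $6^2>32$. Within a group, *opposite* types $\pm\xi$ are incompatible, since $6^2>32$ and $2^2>2$. Equal types are compatible, and so are all remaining pairs, since $4^2\le17$.

The adversary treats each group separately. After presenting its first item $a$, it withdraws the opposite type. Let $c$ and $d$ be the two remaining types other than that of $a$. They are opposite to each other. The second item $b$ of the group has type $c$, type $d$, or the type of $a$, so it is compatible with $a$.

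- If $b$ is not put into the bin of $a$, the whole group is withdrawn. The algorithm uses two bins where one suffices.
- Otherwise, the type of $a$ is withdrawn, and $c$ and $d$ are each withdrawn after one more item. These two items need two new bins, so three bins are used. Two bins suffice, because $b$ is compatible with at least one of the two items and $a$ with both.

No bin mixes groups. Summation gives $ALG\ge\frac32OPT$ and $OPT\ge L$. □

For small items, priority algorithms can gain only a second-order term over Theorem 3.

**Theorem 5.** *For $k\ge3$, every priority algorithm satisfies*

$$R_k(ALG)\ge\frac{k(k-1)}{(k-1)^2+1}=\frac{\rho_k}{1+(k-1)^{-2}}.$$

*Proof.* Start with $L$ distinct types $[x_\ell,0]$. By (3), $k$ items fit together only if they have the same type. If the first item of a type is put into a new bin, the adversary withdraws the type at once. Otherwise, it withdraws the type after $k$ items.

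A bin with $k$ items would have been opened by the first item of their common type, so there is no such bin. Hence the number of items is $n\le(k-1)ALG$. The number $J$ of types occurring only once is at most $ALG$. Packing the other types separately gives

$$OPT\le\frac{n-J}{k}+\left\lceil\frac J{k-1}\right\rceil\le\frac nk+\frac{J}{k(k-1)}+1\le\frac{(k-1)^2+1}{k(k-1)}ALG+1.$$

Since $OPT\ge L/k$, the claim follows for $L\to\infty$. □

**Remark 6.** *As $x_0$ may be arbitrarily small, Theorems 3–5 remain true under the restriction $\sigma_i\le\beta\mu_i$ for any fixed $\beta>0$. For $\beta=0$, First Fit Decreasing has ratio $11/9$ [6]. Thus arbitrarily small variances already rule out any ratio below $3/2$ for sorted heuristics on general instances.*

### 3.2. Upper Bounds

The following guarantees are known, see also [10, Subsect. 3.2]:

- The group packing algorithm of [12] has factor $1+\sqrt2$, and First Fit by decreasing means has factor $5/2$ [9]. Both bounds have additive terms that depend on the item parameters.
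- In [4], First Fit without sorting is shown to use at most $\frac94OPT+1$ bins, and a local search method at most $2\cdot OPT+11$.
- The variance-to-mean order yields an optimal fractional packing and a factor of 2 in [2] and in [10].
- If both the capacity and the error bound are slightly relaxed, $OPT$ bins can be achieved in polynomial time, even for general discrete distributions [8].

Our rule combines the variance-to-mean order with the harmonic size classes of Lee and Lee [7]. The first class boundary is moved from $1/2$ to $11/24$.

---

**Algorithm 1** Class-Sorted First Fit (CFF)

**Input:** Instance $E$ of the SBPP.

1. Assign item $i$ to class 1 if $s_i>\frac{11}{24}$, to class 2 if $\frac13<s_i\le\frac{11}{24}$, and to class $\min\{12,\lfloor1/s_i\rfloor\}$ otherwise.
2. Sort the items by increasing class, and within each class by non-increasing $\sigma_i^2/\mu_i$.
3. Pack the sorted list by First Fit, using Condition (1).

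**Output:** the packing

---

CFF differs from VFF only in the sorting key. The next observation applies to both.

**Lemma 7.** *Consider a consecutive part of a list with non-increasing directions and volumes at most $a$. Let $C_1,\dots,C_p$ be the bins that First Fit opens for this part. Then there are $g_1,\dots,g_{p-1}\ge0$ with sum at most 1 such that, for $t<p$, the items of this part in $C_t$ have total volume greater than $1-a-g_t/4$.*

*Proof.* Let $g_t$ be the difference between the directions of the first items of $C_t$ and $C_{t+1}$. Apply Lemma 1(ii) at the moment when $C_t$ rejects the first item of $C_{t+1}$. □

Let $k\ge3$. If a list in $\mathcal E_k$ consists of $m$ such parts, then summing the volumes gives $(1-1/k)(ALG-m)-m/4\le OPT$. Hence

$$ALG\le\rho_k\cdot OPT+\tfrac{11}{8}m. \tag{4}$$

**Theorem 8.** *For every $k\ge1$ and every $E\in\mathcal E_k$, we have $CFF(E)\le\rho_k\cdot OPT(E)+15$.*

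*Proof.* For $k\ge3$, at most ten classes occur and (4) applies. It remains to prove the bound $\frac32OPT+15$ for all instances.

**Step 1: Very small items.** Delete all items after the one that opens the last bin. This leaves $CFF$ unchanged and does not increase $OPT$. If the last item now has class 12, then by Lemma 1(ii) every other bin has volume above $3/4-1/12=2/3$, and we are done. So assume that all volumes exceed $1/12$.

**Step 2: Weights.** The class of a bin is the class of its first item. An item is *native* if it has the class of its bin. All items of class 1 are native, and a bin contains at most two of them. An item that is the only one of class 1 in its bin is called a *leader*. When a leader arrives, all earlier leaders are still alone. Hence the leaders are pairwise incompatible.

We assign the following weights:

- In the bin of a leader, every other item $i$ has weight $s_i$. The leader has weight 1 minus the total volume of these items.
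- Items of class 1 that are not leaders have weight $1/2$.
- A native item $i$ of class $j\ge2$ has weight $\rho_js_i$.
- All remaining items have weight 0.

Every item $i$ that is not a leader has weight at most $\frac32s_i$. Let $W$ be the total weight.

**Step 3: The bins of CFF.** Each bin of class 1 has weight 1.

A bin of class 2 has weight above 1 if it has two native items, and above $1/2$ otherwise. In Lemma 7 with $a=11/24$, a bin $C_t$ with $t<p$ and only one native item has $g_t>1/3$. Including $C_p$, at most three bins of class 2 have only one native item. So the weight of this class is at least its number of bins minus $3/2$.

For a class $j\in\{3,\dots,11\}$, Lemma 7 with $a=1/j$ shows that $C_t$ has weight at least $1-\frac38g_t$ for $t<p$. So the weight of the class is at least $p-11/8$. Altogether,

$$W\ge CFF-\tfrac32-9\cdot\tfrac{11}8>CFF-14. \tag{5}$$

**Step 4: The bins of an optimal packing.** A feasible set without a leader has weight at most $3/2$. Otherwise, it consists of one leader $b$ and a set $Z$ of other items with $s(Z)\le1/2+d_b$. We show that its weight is at most $\frac32+\frac32d_b$.

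If $Z$ contains an item of class 1, the remaining volume is below $1-\frac{22}{24}=\frac1{12}$. So there is no third item, and the weight is at most $3/2$. If $Z$ contains no native item, the weight is at most $1+s(Z)\le3/2+d_b$.

In the remaining case, let $z$ be a native item of $Z$ whose class $j\ge2$ is smallest. The bin of $z$ was opened after the bin of $b$, so the latter rejected $z$. Since $b$ and $z$ are compatible, that bin already held another item. This item has a class between 2 and $j$, and thus a volume above $1/(j+1)$. Moreover, each $i\in Z$ has weight at most $\rho_js_i$. The total weight is therefore at most

$$1-\frac1{j+1}+\rho_j\left(\frac12+d_b\right)\le\frac32+\frac32d_b,$$

because $(\rho_j-1)/2\le1/(j+1)$ for all $j\ge2$.

By Lemma 1(iv), we obtain $W\le\frac32OPT+\frac34$. Together with (5), this proves the claim. □

**Corollary 9.** *For every $k\ge1$, the smallest asymptotic ratio on $\mathcal E_k$ of a sorted Any Fit heuristic is $\rho_k$. For $k\le2$, this is also the smallest ratio of a priority algorithm. CFF attains all these minima.*

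*Proof.* Combine Theorems 3, 4, and 8, and note that $\mathcal E_2\subset\mathcal E_1$. □

**Remark 10.** *Asymptotically, the factor 2 needs no sorting at all. Run First Fit on an arbitrary list. If a bin has volume at most $1/2$, all items in later bins have volume above $1/4$ by Lemma 1(ii). So at most one bin with several items has volume at most $1/2$. The items packed alone are pairwise incompatible. Lemma 1(iv) now gives $OPT>(ALG-2)/2$, i.e., $ALG\le2\cdot OPT+1$. This improves the factor $9/4$ from [4].*

## 4. Exact Ratios of the Variance-to-Mean Heuristics

In [10], VFF and FNF receive the same guarantee, although VFF performs better in the experiments. We show that their worst cases differ as well. The examples have pairwise distinct directions, so they do not depend on tie-breaking.

**Lemma 11.** *Let $a_1,\dots,a_n\in(0,1]$, and let $\eta>0$ be sufficiently small. Give item $i$ the volume $(1-\eta)a_i$ and any direction in $[0,2\eta]$. Then a set $A$ is feasible if and only if $\sum_Aa_i\le1$.*

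*Proof.* If $\sum_Aa_i\le1$, then $s(A)\le1-\eta$, and $A$ is feasible by Lemma 1(ii). The finitely many other sets have $s(A)>1$ for small $\eta$. □

With strictly decreasing directions, any BPP list thus becomes a list in variance-to-mean order. The example in the next proof adapts the classical one from [6] so that no volume exceeds $1/2$.

**Theorem 12.** *We have $R_1(VFF)=R_2(VFF)=17/10$, and $R_k(VFF)=k/(k-1)$ for $k\ge3$.*

*Proof.* For $k\ge3$, combine Theorem 3 with (4) for $m=1$. The upper bound $17/10$ is proved in Appendix A. It remains to construct matching instances in $\mathcal E_2$.

Let $\delta_i:=5^{-i-2}$. Round $j\in\{0,\dots,N-1\}$ has the ten *deviations*

$$\delta_{5j+1},\dots,\delta_{5j+5},\qquad-\delta_{5j+6},\dots,-\delta_{5j+10}.$$

The first part of the list contains, round by round, the numbers $1/6+e$ for these deviations $e$. Each round is arranged in two batches of five, both containing a positive deviation. The second part contains, round by round, the numbers $1/3+e$. Here each round is arranged in five batches, each with one positive and one negative deviation.

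Every batch has sum at most 1, since $\sum_i\delta_i=1/100$. Moreover, $\delta_{5j+5}>\sum_{i>5j+5}\delta_i$. So the batches of the two parts have sums above $5/6$ and $2/3$, respectively, and a batch together with any later number has sum above 1.

Apply Lemma 11 and append $10N$ items of volume exactly $1/2$. Let the directions decrease strictly within $[0,2\eta]$ along the whole list. VFF uses one bin for each of the $7N$ batches. For small $\eta$, the appended items fit into none of these bins, and they are pairwise incompatible by Lemma 1(iii). Hence $VFF=17N$.

On the other hand, pair $1/6\pm\delta_i$ with $1/3\mp\delta_i$ for $6\le i\le5N$. Such a pair and an appended item have total volume $1-\eta/2$, so they fit together by Lemma 1(ii). Only 20 items of the first two parts remain, which gives $10N\le OPT\le10N+20$. □

FNF first fills the bins one after another in variance-to-mean order. An item that does not fit completely is split between two consecutive bins, where a fraction $x$ of item $i$ contributes $(x\mu_i,xv_i)$. Afterwards, the split items are removed and reinserted whole by First Fit.

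**Theorem 13.** *For every $N\ge1$, there is an instance with $OPT=N$ on which FNF uses $2N-1$ bins. Hence the guarantee $2\cdot OPT-1$ from [10] is best possible for FNF.*

*Proof.* Let $\gamma:=1/(4N)$. Start a list with $3N$ copies of $\gamma$. Then append, $N-1$ times, one *large* number $1/2+\gamma$ followed by $2N$ copies of $\gamma$. Apply Lemma 11 with strictly decreasing directions.

The numbers sum to $N-\gamma$. Each large item fits with $2N-1$ small ones, and the remaining $4N-1$ small items fit into one bin. Thus $OPT=N$.

For $1\le t\le N-1$, the sum of the numbers before the $t$-th large one is $t-\frac14+(t-1)\gamma\le t-2\gamma$. Including this number, the sum exceeds $t+\frac14$. A fraction $x$ of item $i$ has volume $xs_i$ and direction $\theta_i$. By Lemma 1, every bin closed in the fractional phase therefore has volume in $[1-\eta/2,1]$.

For small $\eta$, this phase thus uses $N$ bins and splits exactly the $N-1$ large items. After their removal, each bin contains at least $2N$ small items and cannot accept a large one. The large items are pairwise incompatible, so $N-1$ new bins are opened. □

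## 5. Conclusions

For normal item sizes and $\varepsilon<1/2$, we determined the best asymptotic ratio that any fixed sorting rule can give to First Fit. If three copies of each item fit into one bin, the variance-to-mean order of [10] cannot be improved. With larger items, grouping by volume first lowers its ratio from $17/10$ to $3/2$, and no deterministic priority algorithm does better. A smaller factor on general instances therefore requires something outside this model, such as randomization, repacking, or knowledge of the whole instance.

Two questions remain open here. One is the exact ratio of priority algorithms for $k\ge3$, where Theorems 5 and 8 leave a gap of order $k^{-2}$. The other is how much randomized sorting rules can gain.

## Appendix A. The Upper Bound in Theorem 12

We use the classical weight function for First Fit [6], split into a scaled size and a bonus as in [5]. Two new difficulties arise: items of volume at most $1/2$ can be incompatible, and a bin may receive its second item from a distant direction.

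**Theorem 14.** *Every instance satisfies $VFF\le\frac{17}{10}OPT+\mathcal O(OPT^{2/3})$, with an absolute implied constant.*

*Proof.* Put $\Delta:=OPT^{-1/3}\le1$ and $\delta:=\Delta^2/10$. A bin of VFF is *regular* if it has at least two items and the directions of its first two items differ by at most $\Delta$. The first item of any other bin is *lonely*.

**Step 1: Lonely items.** Two lonely items whose directions differ by at most $\Delta$ are incompatible, because the earlier one is still alone when the later one opens its bin.

Call a lonely item *heavy* if its volume is at least $1/2-\delta$, which is at least $2/5$. If two heavy items $i,j$ were compatible, Lemma 1(iii) would give $\frac15(\theta_i-\theta_j)^2\le2\delta$. Then $|\theta_i-\theta_j|\le\Delta$, a contradiction. So heavy items are pairwise incompatible.

The directions of any two other lonely items differ by more than $8\delta$. Otherwise, they would be incompatible because $8\delta\le\Delta$, and Lemma 1(ii) would give a total volume above $1-2\delta$. Hence at most $1+1/(8\delta)$ lonely items are not heavy.

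**Step 2: Weights of feasible sets.** Define the non-decreasing *bonus* function

$$b(t):=\min\left\{\tfrac1{10},\ \max\left\{0,\tfrac35\left(t-\tfrac16\right)\right\}\right\}.$$

Heavy items have weight 1, and every other item $i$ has weight $\frac65s_i+b(s_i)$. Since $b(t)\le\frac3{10}t$ for $t\ge0$, a feasible set without a heavy item has weight at most $3/2$.

In a feasible set with a heavy item, the other items have total volume at most $1/2+\delta$. If at most one of them has a positive bonus, their total bonus is at most $1/10$. Otherwise, it is at most $\frac35(\frac12+\delta-\frac13)=\frac1{10}+\frac35\delta$. So the total weight $W$ of the instance satisfies

$$W\le\left(\tfrac{17}{10}+\tfrac95\delta\right)OPT. \tag{A.1}$$

**Step 3: Weights of regular bins.** Regular bins contain no heavy item. Group them by the value $\lfloor\theta/\Delta\rfloor$ of their first item, which gives at most $1+1/\Delta$ groups. Put $\lambda:=1-\Delta/2$.

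Let $C$ precede $D$ in one group, and let $i$ be one of the first two items of $D$. When $C$ rejected $i$, all directions involved differed by at most $2\Delta$. By Lemma 1(ii), the final volume of $C$ satisfies

$$s_i>\lambda-s(C). \tag{A.2}$$

If $s(C)<\frac23\lambda$, then (A.2) shows that all later bins of the group have volume above $\frac23\lambda$. So there is at most one such bin per group, and we discard it.

For consecutive remaining bins $C$ and $D$, we have $\lambda-s(C)\le1/3$. By (A.2), the first two items of $D$ have total bonus at least $\frac65(\lambda-s(C)-\frac16)$. Adding $\frac65s(C)$ gives $1-\frac35\Delta$. Summing over consecutive pairs, a group of $p$ bins has weight at least $(p-2)(1-\frac35\Delta)$.

**Step 4: Conclusion.** Steps 1 and 3 yield

$$W\ge\left(1-\tfrac35\Delta\right)\left(VFF-3-\frac1{8\delta}-\frac2\Delta\right).$$

Together with (A.1), this gives $VFF\le\frac{17}{10}OPT+\mathcal O(\Delta\cdot OPT+\Delta^{-2})$. The choice of $\Delta$ proves the claim. □
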